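# Optimal Weak Coresets for the F1 Score and the Matthews Correlation Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak coreset for a classification measure is a weighted subset of the data that preserves, up to a factor $1\pm\epsilon$, the score of every classifier scoring at least $\gamma$. Malaviya, Dasgupta and Chhaya (2024) obtained such guarantees for the $F_1$ score from stratified sampling, under an extra condition on the confusion matrix. They gave a related guarantee for the Matthews Correlation Coefficient (MCC). We remove these conditions and determine the optimal coreset size for both measures. For $\epsilon$ below a constant multiple of $1-\gamma$, our upper and lower bounds match up to an absolute constant, simultaneously in the VC dimension, the accuracy, the threshold and the class imbalance. The lower bounds hold for arbitrary weighted subsets.

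## 1 Introduction

Classifiers for imbalanced data are usually judged by measures such as $F_1$ and MCC. These measures are not sums over the data points, so the usual sensitivity-based coreset constructions do not apply directly.

Malaviya, Dasgupta and Chhaya (2024) began the study of coresets for these measures. They showed that relative error for all classifiers can require the whole dataset, and therefore turned to weak coresets. Their main theorem concerns classifiers of VC dimension $d$. It says that a stratified uniform sample of size
$$O\Big(\Big(\frac1{\gamma^2}+\frac{|Y^-|^2}{|Y^+|^2}\Big)\frac{d+\ln(1/\delta)}{\epsilon^2}\Big)$$
preserves $F_1$ within $1\pm c\epsilon$, where $Y^+$ and $Y^-$ are the two classes. The guarantee requires $F_1\ge\gamma$ and also at least $n/(2c)$ true positives among the $n$ points. If a fraction $\pi$ of the points is positive, no classifier qualifies unless $c\ge1/(2\pi)$. So for rare positives and final error $\epsilon$, the bound is of order at least $d/(\pi^4\epsilon^2)$. That paper gives no lower bound for weak coresets.

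We determine the optimal size. For $p,\eta\in(0,1]$ let
$$\Psi_d(p,\eta)=\frac{d}{p\eta^2}\ln(1+\tau),\qquad \tau=\Big(\frac{\eta^2}{p^{d-1}}\Big)^{1/(d+1)},$$
and put
$$\beta=1-\gamma,\qquad p_F=\beta\min(\gamma,\pi),\qquad p_M=\beta\gamma^2\pi(1-\pi).$$
There is an absolute constant $\epsilon_0>0$ such that, for all $d\ge1$, $\gamma\in(0,1)$, rational $\pi\in(0,1)$ and $\epsilon\le\epsilon_0\beta$, the worst-case size of a smallest weak coreset is
$$\Theta\big(\Psi_d(p_F,\epsilon/\beta)\big)\ \text{ for }F_1,\qquad \Theta\big(\Psi_d(p_M,\epsilon/\beta)\big)\ \text{ for MCC}.$$
All hidden constants in this paper are absolute. For example, at $\gamma=1/2$ the size for $F_1$ is $O(d\ln(2/\pi)/(\pi\epsilon^2))$. With the other parameters fixed, it grows only as $\epsilon^{-2d/(d+1)}$ when $\epsilon\to0$.

Our contributions are as follows.

1. We prove the lower bounds for every weighted subset, however it is chosen (Theorems 4.5 and 4.6).
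2. We construct coresets of matching size (Theorems 5.5 and 6.1). They also prevent poor classifiers from looking good, so one can optimize over them.
3. We show that stratified uniform sampling needs only $O(\beta^2d\ln(1/p)/(p\epsilon^2))$ points, where $p$ is $p_F$ or $p_M$. In the range above, this is optimal among all constructions when $d\ge2$ and $\epsilon/\beta\ge p^{(d-1)/4}$.
4. We deduce tight bounds for coresets with additive error on all classifiers (Corollary 6.2).

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 proves the lower bounds. Sections 5 and 6 give the coresets for $F_1$ and MCC, and Section 7 concludes.

## 2 Background

A dataset $D=Y^+\cup Y^-$ has $n$ labelled points, with repetitions allowed. Write $\pi=|Y^+|/n\in(0,1)$ and $\kappa=\pi(1-\pi)$. We identify a classifier, or *query*, $q$ with the set of points it labels positive. The query family $Q$ has VC dimension at most $d\ge 1$. It may consist of the high-scoring queries alone.

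Let $tp,fp,fn,tn$ be the entries of the confusion matrix of $q$. Put $a=tp/|Y^+|$, $b=fp/|Y^-|$ and $\rho=\pi a+(1-\pi)b$. Then
$$F_1=\frac{2tp}{2tp+fp+fn}=\frac{2\pi a}{\pi+\rho},$$
$$MCC=\frac{tp\cdot tn-fp\cdot fn}{\sqrt{(tp+fp)(tp+fn)(tn+fp)(tn+fn)}}=\frac{\sqrt\kappa\,(a-b)}{\sqrt{\rho(1-\rho)}}.$$
A score with zero denominator is taken to be $0$.

A *weighted subset* is a function $w:D\to[0,\infty)$, and its *size* is the size of its support. We write $w(A)=\sum_{x\in A}w(x)$. A tilde marks a quantity computed from weights in place of counts.

**Definition 2.1.** Let $S$ be $F_1$ or $MCC$. A weighted subset is a *weak $(\gamma,\epsilon)$-coreset* for $S$ if
$$|\widetilde S(q)-S(q)|\le\epsilon S(q)$$
for every $q\in Q$ with $S(q)\ge\gamma$. It is *safe* if the inequality also holds whenever $\widetilde S(q)\ge\gamma$.

Suppose the best score $S^*$ is at least $\gamma/(1-\epsilon)$. A maximizer of $\widetilde S$ on a safe coreset then has $\widetilde S\ge(1-\epsilon)S^*\ge\gamma$. Its true score is therefore at least $\frac{1-\epsilon}{1+\epsilon}S^*$.

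The function $\Psi_d$ decreases in $p$. For $\lambda\ge1$ it satisfies
$$\Psi_d(p,\eta/\lambda)\le\lambda^2\Psi_d(p,\eta),\qquad \Psi_d(p,\eta)\ge d\ln2,\tag{1}$$
where the second inequality uses $\tau\ge\eta$. It has two simple regimes.

- If $\tau\le1$, then $\Psi_d=\Theta\big(d(p\eta)^{-2d/(d+1)}\big)$.
- If $d\ge2$, $p\le1/4$ and $\eta\ge p^{(d-1)/4}$, then $p^{-1/6}\le\tau\le1/p$, and so $\Psi_d=\Theta\big(d\ln(1/p)/(p\eta^2)\big)$.

Both $p_F$ and $p_M$ are at most $1/4$.

## 3 Related Work

Joachims (2005) and Narasimhan, Kar and Jain (2015) optimize non-decomposable measures directly. Such methods can be run on a coreset. Nan et al. (2012) prove uniform convergence of the F-measure over VC classes. Aghbalou, Portier and Sabourin (2023) give bounds for class-balanced risks that scale with the number of minority examples. These statistical results concern random samples. The closest work on coresets is that of Malaviya, Dasgupta and Chhaya (2024). We keep their plan of approximating each class separately and propagating the errors through the score.

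A *relative $(p,\eta)$-approximation* of a measure $\mu$ estimates every set $R$ of a family within $\eta\max(p,\mu(R))$. Sampling gives one of size $O(d\ln(1/p)/(p\eta^2))$ (Li, Long and Srinivasan 2001; Har-Peled and Sharir 2011). Discrepancy gives size $O_d((p\eta)^{-2d/(d+1)})$ (Matoušek, Welzl and Wernisch 1993; Matoušek 1995). A partial coloring bound with the explicit factor $\sqrt d$ appears in arXiv:2612.25536. Ezra (2013) and Dutta and Ghosh (2014) obtain size-sensitive discrepancy bounds, which help for families with few small sets.

Even with a linear factor $d$ in the discrepancy bound, the better of the two general bounds is $\frac d{p\eta^2}\min\{\ln(1/p),\tau\}$. Lemma 5.4 replaces this minimum by $\ln(1+\tau)$. Its proof uses the chaining of Matoušek and Ezra and the partial coloring lemma of Lovett and Meka (2015), with reweighting in the style of Reis and Rothvoss (2020). Its square-root form of error comes from the sensitive approximations of Brönnimann, Chazelle and Matoušek (1999).

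The main new ingredient is the lower bound. The earlier bounds we know for arbitrary subsets cover extreme regimes. Komlós, Pach and Woeginger (1992) treat $\epsilon$-nets, which corresponds to constant $\eta$. Alexander (1990) treats halfspaces, which corresponds to constant $p$ and $d$. For the related $\gamma$-VC dimension of Alon et al. (2021), da Cunha, Larsen and Zou (2026) prove the bound $\Omega(d/\eta^2)$ at margin $\eta$ when $d=\Omega(\ln(1/\eta))$.

We cover all regimes with one construction. It uses hyperplanes over a finite field, a classical source of discrepancy lower bounds (see Matoušek 1999). The usual eigenvalue argument does not give the factor $d$ or the logarithm. We obtain both from a theorem of Mendelson and Vershynin (2003), used in the manner of their proof of Elton's theorem.

## 4 Lower Bounds

We first build a family of small sets that detects every signed measure. We then deduce that a sparse weighting cannot even rank the sets of a slightly larger family correctly. This second form applies to nonlinear scores.

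### 4.1 A hard set system

A family $\mathcal G$ of real functions *$t$-shatters* a set $X$ if there is a function $\ell$ on $X$ with the following property. For every $X'\subseteq X$, some $g\in\mathcal G$ has $g\ge\ell+t$ on $X'$ and $g\le\ell-t$ on $X\setminus X'$.

**Theorem 4.1** (Mendelson and Vershynin 2003). There are absolute constants $c,C>0$ such that the following holds for $0<t<1$. Let $\mathcal G$ be a finite family of $[-1,1]$-valued functions on a probability space, with pairwise $L_2$ distances greater than $t$. Then $\mathcal G$ $ct$-shatters a set of size at least $\ln|\mathcal G|/(C\ln(2/t))$.

**Lemma 4.2.** There are absolute constants $0<c_1\le1\le C_1$ such that the following holds. Let $d\ge2$, let $k\ge2$ be a power of two, and let $r$ be an integer with $k\le r\le k^d/256$. Then there are a finite set $X$ and a family $\mathcal H\ni\emptyset$ on $X$, of VC dimension at most $d$, such that:

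- (a) $|X|\ge c_1r\ln(k^d/r)$;
- (b) $|h|\le C_1|X|/k$ for all $h\in\mathcal H$;
- (c) $\max_{h\in\mathcal H}|z(h)|\ge c_1\|z\|_1/\sqrt{rk}$ for all $z\in\mathbb R^X$.

*Proof.* Give $\mathbb F_k^d$ the uniform measure. Consider the $k^d$ hyperplanes $\{(x,y):y=\langle u,x\rangle+v\}$, where $u\in\mathbb F_k^{d-1}$ and $v\in\mathbb F_k$. Together with $\emptyset$, they have VC dimension at most $d$. Indeed, among $d+1$ points on a hyperplane, one lies in the affine hull of the others and cannot be omitted alone.

*Step 1: orthogonal functions.* Split each parallel class into pairs $\{h,h'\}$, and assign to each pair the function $\phi=1_h-1_{h'}$. Parallel hyperplanes are disjoint, and non-parallel ones meet in measure $1/k^2$. So the resulting $k^d/2$ functions satisfy, for $i\ne j$,
$$\mathbb E\phi_i\phi_j=0,\qquad \mathbb E\phi_i^2=\mathbb E\phi_i^4=2/k,\qquad \mathbb E\phi_i^2\phi_j^2\le4/k^2.$$

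*Step 2: many separated sums.* Put $L=\frac r4\ln(k^d/r)>1$. The function $x\ln(k^d/x)$ increases for $x\le k^d/e$, so
$$L\ge\tfrac k4\ln k^{d-1}\ge\tfrac k8\ln k^d.\tag{2}$$
Take $r$ disjoint blocks, each of $s=\lfloor k^d/(2r)\rfloor\ge k^d/(4r)$ indices. Consider the $s^r$ sets $I$ containing one index from each block. Each of them shares at least $r/2$ indices with at most $2^rs^{r/2}$ such sets. Greedy selection gives at least
$$(s/4)^{r/2}\ge(k^d/r)^{r/4}=e^L$$
sets with $|I\triangle J|\ge r$ for all distinct $I,J$. Keep $\lceil e^L\rceil$ of them.

Let $\sigma^2=2r/k\ge1$. For independent random signs $\xi_i$,
$$\mathbb E_\xi\,\mathbb E\Big(\sum_{i\in I}\xi_i\phi_i\Big)^4\le\sigma^2+3\sigma^4\le4\sigma^4.$$
For each $I$, fix signs such that $f_I=\sigma^{-1}\sum_{i\in I}\xi_i\phi_i$ has $\mathbb Ef_I^4\le4$. By orthogonality, $\|f_I-f_J\|_2^2\ge|I\triangle J|/r\ge1$.

Let $g_I$ be $f_I$ clipped to $[-8,8]$. Then $\|f_I-g_I\|_2^2\le\mathbb Ef_I^4/64\le1/16$. Hence $\|g_I-g_J\|_2\ge1/2$ for $I\neq J$.

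*Step 3: passing to few points.* Draw $N=\lceil2^{23}L\rceil$ independent uniform points, and regard repeated draws as distinct elements. The function $(g_I-g_J)^2$ has range in $[0,256]$ and mean at least $1/4$. By Hoeffding's inequality, its sample mean is below $1/8$ with probability at most $e^{-N/2^{21}}\le e^{-4L}$. The sum over all pairs is at most $2e^{-2L}<1/2$.

By Chernoff's bound and (2), the probability that some hyperplane contains more than $6N/k$ draws is at most $k^d2^{-6N/k}<1/2$. Fix a sample for which neither failure occurs.

*Step 4: shattering.* Apply Theorem 4.1 on this sample to the functions $g_I/8$, with $t=1/24$. For an absolute $c_0>0$, the functions $g_I$ $c_0$-shatter a subset $X$ of the sample with $|X|\ge c_0L$. Let $\mathcal H$ consist of $\emptyset$ and the traces of the hyperplanes on $X$. Property (a) is immediate, and (b) holds because $N=O(|X|)$.

For (c), fix $z$. Shattering gives $I,J$ with $z(x)(g_I-g_J)(x)\ge2c_0|z(x)|$ for all $x\in X$. Clipping is monotone and 1-Lipschitz, so the same inequality holds for $f_I-f_J$. The function $\sigma(f_I-f_J)$ is a signed sum of $4r$ hyperplane indicators. Therefore
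$$2c_0\|z\|_1\le\frac{4r}\sigma\max_h|z(h)|=2\sqrt{2rk}\,\max_h|z(h)|.\qquad\square$$

**Lemma 4.3.** There are absolute constants $c_2>0$ and $0<\eta_0\le1/32$ such that the following holds for $d\ge1$, $0<p\le1$ and $0<\eta\le\eta_0$. There are a finite set $W$, a probability measure $\mu$ on $W$ with rational values, and a family $\mathcal A$ of VC dimension at most $d$, with two properties. First, $\mu(A)\le p$ for all $A\in\mathcal A$. Second, every $w:W\to[0,\infty)$ satisfying
$$\mu(B)-\mu(A)\ge\eta p\ \Longrightarrow\ w(B)>w(A)\qquad(A,B\in\mathcal A)\tag{3}$$
has support of size at least $c_2\Psi_d(p,\eta)$.

*Proof.* For $d=1$, take $u=\lceil1/p\rceil$ disjoint chains, each of $\lfloor1/(u\eta p)\rfloor$ points, with the uniform measure. Let $\mathcal A$ consist of all prefixes of the chains, including $\emptyset$. This family has VC dimension at most one, and its sets have measure at most $p$. Each point has mass at least $\eta p$, so (3) forces every weight to be positive. There are at least $1/(2\eta p)\ge\Psi_1(p,\eta)/2$ points. From now on let $d\ge2$.

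*Parameters.* Put $k_0=(\eta p)^{-2/(d+1)}$, so that $\tau=1/(pk_0)$. Put $\Lambda=\max(4C_1,16)$ and $c_3=(c_1/17)^2$. Choose a power of two $k$ and an integer $r$ by
$$\Lambda(k_0+1/p)\le k<2\Lambda(k_0+1/p),\qquad r=\Big\lfloor\frac{c_3}{k\eta^2p^2}\Big\rfloor.$$
We have $k\eta p\le4\Lambda\eta^{1/3}$. For small enough $\eta_0$ this gives $(k\eta p)^2\le c_3$, and hence $r\ge k$. Also
$$k^d/r\ge(k/k_0)^{d+1}\ge(16(1+\tau))^d\ge256.$$
Let $(X,\mathcal H)$ be given by Lemma 4.2. We have $r\ge c_3/(2k\eta^2p^2)$ and $kp\le2\Lambda(1+\tau)/\tau$. So
$$|X|\ge\frac{c_1c_3}{4\Lambda}\cdot\frac d{p\eta^2}\cdot\frac{\tau\,(1+\ln(1+\tau))}{1+\tau}\ge\frac{c_1c_3}{4\Lambda}\Psi_d(p,\eta),$$
where the last step uses $\tau\ge\ln(1+\tau)$.

*Construction.* Let $W$ be the disjoint union of $X$ and a cycle of $K=\lfloor1/(2\eta p)\rfloor$ points. Spread mass $1/2$ uniformly over each part. Each cycle point has mass $\zeta=1/(2K)\in[\eta p,2\eta p]$. By (b), each $h\in\mathcal H$ has $\mu(h)\le p/8$.

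Let $\mathcal A$ consist of $\mathcal H$ and all arcs of the cycle of mass at most $p/4$. These arcs have at most $K/2$ points. If three points lie in one such arc, no such arc contains the outer two without the middle one. So the arcs have VC dimension at most $2$. Any shattered set lies within one part of $W$, and hence $\mathcal A$ has VC dimension at most $d$.

*From ranking to approximation.* Let $w$ satisfy (3), and let $\bar w$ be its average on the cycle. The arcs with $j$ points have average weight $j\bar w$. Fix $h\in\mathcal H$ and put $t=\mu(h)/\zeta$.

Since $\eta\le1/32$, the arcs with $\lceil t\rceil+1$ points belong to $\mathcal A$. By (3), each of them is heavier than $h$ under $w$. Averaging gives $w(h)<(t+2)\bar w$, and in particular $\bar w>0$. If $t\ge1$, the arcs with $\lfloor t\rfloor-1$ points similarly give $w(h)\ge(t-2)\bar w$. For $t<1$ this last bound is trivial.

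Thus the restriction $z$ of $\mu-(\zeta/\bar w)w$ to $X$ satisfies $|z(h)|\le2\zeta\le4\eta p$ for all $h\in\mathcal H$. If $w$ vanished on half of $X$, then $\|z\|_1\ge1/4$. Property (c) would then give
$$\max_h|z(h)|\ge\frac{c_1}{4\sqrt{rk}}\ge\frac{17}4\eta p,$$
a contradiction. So the support of $w$ has more than $|X|/2$ points. $\square$

To *plant* $W$ in a part of a dataset is to fill that part with copies of the points of $W$, in proportions $\mu$. All proportions below are rational, so this is possible for a suitable $n$. A weighted subset of the dataset induces a weighting $w$ of $W$, of no larger size, by summing over copies.

**Lemma 4.4.** Let $\epsilon\le\epsilon_0\beta$, where $\epsilon_0=\eta_0/60$. Plant the system of Lemma 4.3 with $\eta=60\epsilon/\beta$. Suppose there are queries $q_A$, $A\in\mathcal A$, with $S(q_A)=\varphi(\mu(A))$, where $\varphi$ is smooth and
$$\varphi\ge\gamma,\qquad|(\ln\varphi)'|\ge\frac\beta{20p}\qquad\text{on }[0,p].$$
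Consider a weak $(\gamma,\epsilon)$-coreset on which $\widetilde S(q_A)$ is a weakly monotone function of $w(A)$, in the same direction as $\varphi$. Its size is $\Omega(\Psi_d(p,\epsilon/\beta))$.

*Proof.* If $\mu(B)-\mu(A)\ge\eta p$, the two true scores differ by a factor of at least $e^{3\epsilon}>\frac{1+\epsilon}{1-\epsilon}$. The two coreset scores are therefore strictly ordered in the same way. Monotonicity gives $w(B)>w(A)$. Now apply Lemma 4.3 and (1). $\square$

In the applications, $q_A$ consists of a fixed set together with the copies of $A$, or of the copies of $W\setminus A$. The query family therefore has VC dimension at most $d$.

### 4.2 Lower bound for weak $F_1$ coresets

**Theorem 4.5.** Let $d\ge1$, $\gamma\in(0,1)$ and $0<\epsilon\le\epsilon_0\beta$, and let $\pi\in(0,1)$ be rational. There are a dataset with positive fraction $\pi$ and a query family of VC dimension at most $d$ for which every weak $(\gamma,\epsilon)$-coreset for $F_1$ has size $\Omega(\Psi_d(p_F,\epsilon/\beta))$.

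*Proof.* Write $p=p_F$. On any fixed weighted subset, $\widetilde{F_1}=2\widetilde{tp}/(w(Y^+)+\widetilde{tp}+\widetilde{fp})$ is nondecreasing in $\widetilde{tp}$ and nonincreasing in $\widetilde{fp}$. Only one of these two entries varies in each construction below. So it suffices to check the conditions on $\varphi$ in Lemma 4.4.

*Case 1: $\pi\le\min(\gamma,1/2)$.* Here $p=\beta\pi$. Plant $W$ in $Y^-$ and let $q_A=Y^+\cup A$. Then
$$\varphi(x)=\frac{2\pi}{2\pi+(1-\pi)x}\ge\frac1{1+\beta}\ge\gamma,\qquad|(\ln\varphi)'|\ge\frac1{6\pi}=\frac\beta{6p}.$$

*Case 2: $\gamma\le\min(\pi,1/2)$.* Here $p=\beta\gamma$. Let $G$ contain a rational fraction $g\in[\gamma,\min(2\gamma,1/2)]$ of $Y^+$. Plant $W$ in $Y^+\setminus G$ and let $q_A=G\cup A$. With $a=g+(1-g)x\in[\gamma,3\gamma]$,
$$\varphi(x)=\frac{2a}{1+a}\ge a\ge\gamma,\qquad(\ln\varphi)'=\frac{1-g}{a(1+a)}\ge\frac1{12\gamma}=\frac\beta{12p}.$$

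*Case 3: $\min(\gamma,\pi)>1/2$.* Here $\beta/2\le p\le\beta$. Plant $W$ in $Y^+$ and let $q_A=Y^+\setminus A$. With $a=1-x\ge\gamma$, we have $\varphi=2a/(1+a)\ge\gamma$ and $|(\ln\varphi)'|\ge1/2\ge\beta/(4p)$. $\square$

### 4.3 Lower bound for weak MCC coresets

**Theorem 4.6.** Theorem 4.5 also holds with MCC in place of $F_1$ and $p_M$ in place of $p_F$.

*Proof.* Swapping the labels and complementing the queries preserves MCC and the VC dimension. So assume $\pi\le1/2$, which gives $\kappa\ge\pi/2$. Write $p=p_M$. Plant $W$ in $Y^-$ and let $q_A=G\cup A$, where $G$ contains a fraction $a$ of $Y^+$, chosen below. Then $b=\mu(A)\le p$.

Using $(1-\pi)(a-b)=a-\rho$, we find that for $0<\rho<1$,
$$\frac{\partial MCC}{\partial b}=-\sqrt\kappa\;\frac{a(1-\rho)+\rho(1-a)}{2(\rho(1-\rho))^{3/2}}\le0.\tag{4}$$

If $\gamma\le1/2$, choose a rational $a\in[\frac72\gamma^2,4\gamma^2]$. Then $b\le\frac27\pi a\le a/7$ and $\rho\le\frac97\pi a$. Hence
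$$MCC^2\ge\frac{(\pi/2)(6a/7)^2}{9\pi a/7}=\frac{2a}7\ge\gamma^2.$$
If $\gamma>1/2$, choose $a=1$. Then $MCC^2=1-b/\rho\ge1-p/\pi\ge\gamma\ge\gamma^2$.

In both cases $a>b$, so $MCC\ge\gamma$. Also $a\le4\gamma^2$, so $\rho\le5\gamma^2\pi\le10p/\beta$. By (4),
$$-\frac{\partial\ln MCC}{\partial b}\ge\frac{a}{2\rho(a-b)}\ge\frac\beta{20p}.$$

On a weak coreset all these scores are positive. So both classes have positive weight, and $0<\tilde\rho<1$ for every query. The values $\tilde\pi$ and $\tilde a$ do not depend on $A$. Applying (4) to the weighted data shows that $\widetilde{MCC}(q_A)$ is nonincreasing in $w(A)$. Lemma 4.4 completes the proof. $\square$

## 5 Weak Coreset for the $F_1$ Score

We use three known results. In the first and third, $\mathcal R$ is a family of VC dimension at most $d$ on a finite probability space with measure $\mu$.

**Theorem 5.1** (Haussler 1995). Let $0<s\le1$. A subfamily of $\mathcal R$ with $\mu(A\triangle B)>s$ for all distinct members $A,B$ has size at most $e(d+1)(2e/s)^d\le(30/s)^d$.

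**Theorem 5.2** (Lovett and Meka 2015). Let $v_j\in\mathbb R^N$ and $\lambda_j\ge0$ be finitely many vectors and thresholds with $\sum_je^{-\lambda_j^2/16}\le N/16$. Then some $x\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|\langle x,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$.

Their statement gives coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

**Theorem 5.3** (Li, Long and Srinivasan 2001). Let $\alpha,v,\delta\in(0,1/2]$. Let $\nu$ be the empirical measure of at least $\frac C{\alpha^2v}(d\ln\frac1v+\ln\frac1\delta)$ independent draws from $\mu$, where $C$ is an absolute constant. With probability at least $1-\delta$, every $R\in\mathcal R$ satisfies $|\nu(R)-\mu(R)|\le\alpha(\nu(R)+\mu(R)+v)$.

For $p,\eta\in(0,1]$, call a probability measure $\nu$ a *$(p,\eta)$-summary* of $\mu$ if
$$\big|\sqrt{\nu(R)+p}-\sqrt{\mu(R)+p}\big|\le\eta\sqrt p$$
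for all members $R$ of $\mathcal R$ and their complements. This relation is symmetric in $\mu$ and $\nu$. Writing $x=\mu(R)$ and $\tilde x=\nu(R)$, it implies
$$|\tilde x-x|\le3\eta\sqrt{p(x+p)}\le3\eta(x+p).\tag{5}$$

**Lemma 5.4.**

- (i) There is a $(p,\eta)$-summary supported on $O(\Psi_d(p,\eta))$ points.
- (ii) For $p\le1/4$, a sample of size $O\big((d\ln\frac1p+\ln\frac1\delta)/(p\eta^2)\big)$ gives a $(p,\eta)$-summary with probability at least $1-\delta$.

*Proof.* (i) Let $\mathcal R^*$ consist of the members of $\mathcal R$ and their complements. Put $H(m)=d\ln(1+m^{-1/d}/p)$. We first show that a probability measure $\nu$ with support size $m\ge64$ can be replaced by a probability measure $\nu'$ on at most $7m/8$ of the same points, with
$$\big|\sqrt{\nu'(R)+p}-\sqrt{\nu(R)+p}\big|=O\big(\sqrt{H(m)/m}\big)\qquad(R\in\mathcal R^*).\tag{6}$$

*Chaining.* Restrict all sets to the support of $\nu$, and use the distance $\nu(A\triangle B)$. Choose $J$ such that $2^{-J}$ is smaller than $p$ and than every point mass. For $0\le j\le J$, let $\mathcal N_j$ be a maximal subfamily of $\mathcal R^*$ with pairwise distances greater than $2^{-j}$. Then $\mathcal N_J=\mathcal R^*$, and $|\mathcal N_j|\le2(30\cdot2^j)^d$ by Theorem 5.1.

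For $j\ge1$, give each $A\in\mathcal N_j$ a parent $A'\in\mathcal N_{j-1}$ at distance at most $2^{1-j}$. The *links of level $j$* are:

- the functions $1_A-1_{A'}$ for $A\in\mathcal N_j$, when $j\ge 1$;
- the functions $1_A$ for $A\in\mathcal N_j$ with $\nu(A)\le3\cdot2^{-j}$.

Each link of level $j$ takes values in $\{0,\pm1\}$ and has support of measure at most $3\cdot2^{-j}$. If $\nu(R)\le2^{-\ell}$ with $0\le \ell\le J$, the ancestor of $R$ at level $\ell$ has measure at most $3\cdot2^{-\ell}$. So $1_R$ is a sum of one link from each of the levels $\ell,\dots,J$.

*Coloring.* Put
$$u_j=2^{16+j}m^{-1/d},\qquad\lambda_j=\sqrt{32d\ln_+u_j},$$
where $\ln_+=\max(\ln,0)$. Level $j$ has at most $4(30\cdot2^j)^d\le2^{-9}mu_j^d$ links.

Let $T$ be the set of support points with mass at most $2/m$, so that $|T|\ge m/2$. To a link $f$ of level $j$, assign the vector $(f(i)\nu(i))_{i\in T}$ and the threshold $\lambda_j$. This vector has squared norm at most $6\cdot2^{-j}/m$. Include also the vector $(\nu(i))_{i\in T}$ with threshold $0$. The sum in Theorem 5.2 is at most
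$$1+2^{-9}m\sum_j\min(u_j,1/u_j)^d\le1+\frac m{128}\le\frac{|T|}{16}.$$
Take the resulting $x$. After negating it if necessary, at least $m/8$ of its coordinates equal $-1$. Set $\nu'(i)=(1+x_i)\nu(i)$ on $T$, and $\nu'=\nu$ elsewhere. This is a probability measure on at most $7m/8$ points.

*Error of one step.* Given $R$, let $y=\min(1,\nu(R)+p)$, and choose $\ell$ with $y\le2^{-\ell}<2y$. Summing over the links of $R$ gives
$$|\nu'(R)-\nu(R)|\le\sqrt{\frac{192\,d\,2^{-\ell}}m}\ \sum_{i\ge0}\sqrt{2^{-i}\ln_+(2^iu_\ell)}.$$
The last sum is $O(\sqrt{\ln(1+u_\ell)})$. For $u_\ell\ge1$, this follows from $\ln(2^iu_\ell)\le i+\ln u_\ell$. For $u_\ell<1$, only terms with $2^{-i}<u_\ell$ are nonzero. They total at most $\sqrt{u_\ell}\sum_{t\ge0}\sqrt{2^{-t}(t+1)}$, and $u_\ell\le2\ln(1+u_\ell)$.

Since $2^{-\ell}\ge p$, we have $d\ln(1+u_\ell)\le2^{16}H(m)$. Thus
$$|\nu'(R)-\nu(R)|=O\big(\sqrt{(\nu(R)+p)H(m)/m}\big).$$
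Dividing by $\sqrt{\nu'(R)+p}+\sqrt{\nu(R)+p}$ proves (6).

*Iteration.* Let $m^*=C'\Psi_d(p,\eta)$ for a constant $C'\ge100$. By (1), $m^*\ge64$. Start from $\mu$ and repeat the step while the support size exceeds $m^*$. The sizes fall geometrically and $H$ is decreasing, so the errors in (6) sum to $O(\sqrt{H(m^*)/m^*})$.

We have $p\eta^2=p^d\tau^{d+1}$ and $\ln(1+\tau)\ge\tau/(1+\tau)$. Therefore
$$\frac{(m^*)^{-1/d}}p\le\tau\Big(\frac\tau{\ln(1+\tau)}\Big)^{1/d}\le\tau(1+\tau).$$
It follows that $H(m^*)\le2d\ln(1+\tau)$, and so $H(m^*)/m^*\le2p\eta^2/C'$. For a large enough absolute $C'$, the total error is at most $\eta\sqrt p$.

(ii) We follow the standard derivation of sensitive approximations (Har-Peled 2009). For each $j\ge0$ with $v=2^jp\le1/2$, apply Theorem 5.3 with $\alpha=\eta2^{-j/2}/10$, both to $\mathcal R$ and to the family of complements. There are $O(\ln(1/p))$ applications, and $\alpha^2v=p\eta^2/100$ in each. The stated sample size therefore permits a union bound.

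Given $R$, take the largest such $v$ with $v\le\mu(R)+p$. Then $\mu(R)\le4v$, and
$$|\nu(R)-\mu(R)|\le\frac{\alpha(2\mu(R)+v)}{1-\alpha}\le10\alpha v\le\eta\sqrt{p(\mu(R)+p)}.$$
Divide by the sum of the square roots as before. $\square$

*Remark.* By (5), a $(p,\eta/6)$-summary is a relative $(p,\eta)$-approximation. Conversely, on sets of measure at most $p$, a relative $(p,\eta)$-approximation satisfies (3) with $3\eta$ in place of $\eta$. So for $\eta\le\eta_0/3$, the optimal worst-case size of a weighted relative $(p,\eta)$-approximation in VC dimension $d$ is $\Theta(\Psi_d(p,\eta))$.

To build a coreset, take $(p,\eta)$-summaries $\nu_+$ and $\nu_-$ of the uniform measures on $Y^+$ and $Y^-$, with respect to the traces of $Q$. Set
$$w=|Y^+|\,\nu_++|Y^-|\,\nu_-.\tag{7}$$
This preserves both class totals, and (5) holds for each $x\in\{a,1-a,b,1-b\}$. When the summaries come from Lemma 5.4(ii), the construction is stratified uniform sampling, with equally many draws from each class.

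**Theorem 5.5.** Let $\gamma\in(0,1)$ and $0<\epsilon\le\beta$. For every dataset and every query family of VC dimension at most $d$, there is a safe weak $(\gamma,\epsilon)$-coreset for $F_1$ of size $O(\Psi_d(p_F,\epsilon/\beta))$. Moreover, a stratified uniform sample of size
$$O\Big(\frac{\beta^2}{p_F\,\epsilon^2}\Big(d\ln\frac1{p_F}+\ln\frac1\delta\Big)\Big)$$
is such a coreset with probability at least $1-\delta$.

*Proof.* Use (7) with $p=p_F$ and $\eta=\epsilon/(60\beta)\le1/60$. The size bounds follow from Lemma 5.4 and (1).

Put $U=2\pi a$, $E=\pi(1-a)+(1-\pi)b$ and $Z=U+E\ge\pi$. Then $F_1=U/Z$. Suppose $F_1\ge\gamma$. Then
$$p\le\gamma\le F_1\le2a,\qquad E\le\beta Z,\qquad p\le\beta\pi\le\beta Z.$$
By (5),
$$|\widetilde U-U|\le9\eta U,\qquad|\widetilde E-E|\le3\eta(E+p)\le6\eta\beta Z.$$
In particular $\widetilde Z\ge(1-15\eta)Z\ge Z/2$. Hence
$$|\widetilde{F_1}-F_1|=\frac{|(\widetilde U-U)E-U(\widetilde E-E)|}{Z\widetilde Z}\le30\eta\beta F_1=\frac\epsilon2F_1.\tag{8}$$

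Suppose instead that $\widetilde{F_1}\ge\gamma$. The summary relation is symmetric, so the same argument gives $|\widetilde{F_1}-F_1|\le\frac\epsilon2\widetilde{F_1}$. This implies $\widetilde{F_1}\le2F_1$, so the error is at most $\epsilon F_1$. $\square$

## 6 Weak Coreset for MCC

**Theorem 6.1.** Let $\gamma\in(0,1)$ and $0<\epsilon\le\beta$. For every dataset and every query family of VC dimension at most $d$, there is a safe weak $(\gamma,\epsilon)$-coreset for MCC of size $O(\Psi_d(p_M,\epsilon/\beta))$. Moreover, a stratified uniform sample of size
$$O\Big(\frac{\beta^2}{p_M\,\epsilon^2}\Big(d\ln\frac1{p_M}+\ln\frac1\delta\Big)\Big)$$
is such a coreset with probability at least $1-\delta$.

The same estimates settle the additive problem, where no query is excluded.

**Corollary 6.2.** Let $\theta>0$ be below a suitable absolute constant. Consider weighted subsets with $|\widetilde S(q)-S(q)|\le\theta$ for all $q\in Q$. The optimal worst-case size is:

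- $\Theta(\Psi_d(\pi,\theta))$ for $F_1$;
- $\Theta\big(\frac d{\kappa\theta^2}\ln\frac1{\kappa\theta}\big)$ for MCC, when $d\ge2$.

Stratified uniform sampling attains the bound for MCC with constant probability.

Both proofs are in the appendix.

## 7 Conclusion

We have determined the optimal size of weak coresets for $F_1$ and MCC over VC classes, up to absolute constants, whenever $\epsilon\le\epsilon_0(1-\gamma)$. Stratified uniform sampling is optimal when the dimension is large or the accuracy is moderate. At high accuracy, partial coloring gives smaller coresets.

Our hard instances are abstract set systems, and particular families such as linear classifiers may admit smaller coresets. We have not optimized the constants or the construction time. Ranking measures such as AUC are not covered by these arguments.

## Appendix A: Weak Coreset for MCC

*Proof of Theorem 6.1.* Use (7) with $p=p_M$ and $\eta=2^{-15}\epsilon/\beta$. The size bounds follow from Lemma 5.4 and (1). Write $M=MCC(q)$. We show that
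$$M\ge\gamma\ \Longrightarrow\ |\widetilde M-M|\le2^{14}\eta\beta M=\frac\epsilon2M.\tag{9}$$
Safety then follows by symmetry, exactly as in Theorem 5.5.

*Case 1: $\gamma\le1/2$.* We prove that, for any $\eta\le1/34$,
$$|M|\ge\gamma\ \Longrightarrow\ |\widetilde M-M|\le25\eta\gamma.\tag{10}$$
This implies (9), because $\beta\ge1/2$.

Complementing $q$ negates both $M$ and $\widetilde M$, and the summaries cover complements. So assume $\rho\le1/2$. Put
$$U=\sqrt\kappa\,(a-b),\qquad V=\rho(1-\rho)\ge\rho/2,\qquad\Delta=\eta\sqrt p\le\eta\gamma\sqrt\kappa.$$
Then $M=U/\sqrt V$. Both $\kappa a$ and $\kappa b$ are at most $\rho$, so $|a-b|\le\rho/\kappa$. Hence
$$M^2\le2\rho/\kappa,\qquad p\le\gamma^2\kappa\le2\rho.$$
By (5) and $\kappa\le1/4$,
$$\sqrt\kappa\,|\tilde a-a|\le3\Delta\sqrt{\kappa a+\kappa p}\le4\Delta\sqrt\rho.$$
The same bound holds for $b$, so $|\widetilde U-U|\le8\Delta\sqrt\rho$. By (5) and concavity of the square root,
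$$|\widetilde V-V|\le|\tilde\rho-\rho|\le3\Delta\sqrt{\rho+p}\le6\Delta\sqrt\rho.$$
Thus $t=\widetilde V/V-1$ satisfies $|t|\le12\Delta/\sqrt\rho\le17\eta\le1/2$. In particular $\widetilde V\ge\rho/4$ and $|(1+t)^{-1/2}-1|\le|t|$. Therefore
$$|\widetilde M-M|\le\frac{|\widetilde U-U|}{\sqrt{\widetilde V}}+|M||t|\le16\Delta+\frac{17\Delta}{\sqrt\kappa}\le25\eta\gamma.$$

*Case 2: $\gamma>1/2$.* Divide the confusion matrix by $n$. By (5), each entry $x$ satisfies $|\tilde x-x|\le3\eta(x+p)$. Since $M\ge\gamma>0$, both $tp$ and $tn$ are positive. We can write
$$M=G(s)=\frac{1-s_1s_4}{\prod_{i=1}^4\sqrt{1+s_i}},\qquad s=\Big(\frac{fn}{tp},\frac{fp}{tp},\frac{fn}{tn},\frac{fp}{tn}\Big).$$
From $\gamma\le M\le(1+s_i)^{-1/2}$ we get $s_i\le\gamma^{-2}-1\le6\beta\le3$. Consequently
$$tp=\frac\pi{1+s_1}\ge\frac\pi4,\qquad tn=\frac{1-\pi}{1+s_4}\ge\frac{1-\pi}4,\qquad p\le\beta\kappa\le4\beta\min(tp,tn).$$
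Write $s_i=x/y$ with $y\in\{tp,tn\}$. Then $|\tilde x-x|\le30\eta\beta y$ and $|\tilde y-y|\le9\eta y\le y/2$. So
$$|\tilde s_i-s_i|\le\frac{|\tilde x-x|+s_i|\tilde y-y|}{\tilde y}\le168\eta\beta\le1.$$
Both $s$ and $\tilde s$ lie in $[0,4]^4$. On this cube, each partial derivative of $G$ has absolute value at most $4+15/2<12$. Hence
$$|\widetilde M-M|\le4\cdot12\cdot168\,\eta\beta\le2^{14}\eta\beta M,$$
where the last step uses $M>1/2$. $\square$

## Appendix B: Additive Error for All Queries

*Proof of Corollary 6.2.* For $F_1$, use (7) with $p=\pi$ and $\eta=\theta/36$. In the notation of Theorem 5.5, every query satisfies $|\widetilde U-U|\le12\eta Z$ and $|\widetilde E-E|\le6\eta Z$, by (5) and $Z\ge\pi$. So $\widetilde Z\ge Z/2$, and the identity in (8) bounds the error by $36\eta=\theta$.

Conversely, a subset with additive error $\theta$ is a weak $(1/2,2\theta)$-coreset. At $\gamma=1/2$ we have $p_F\le\pi$. Theorem 4.5 and (1) give the lower bound $\Omega(\Psi_d(\pi,\theta))$.

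For MCC, put $\gamma=\theta/2$, $p=p_M$ and $\eta=1/34$, and use (7) with Lemma 5.4(ii). The sample has the claimed size. If $\max(|M|,|\widetilde M|)\ge\gamma$, then (10) or its symmetric version bounds the error by $\gamma$. Otherwise the error is at most $2\gamma=\theta$.

Conversely, a subset with additive error $\theta$ is a weak $(\gamma,\epsilon)$-coreset for $\epsilon=\epsilon_0/2$ and $\gamma=\theta/\epsilon\le1/2$. Here $p_M=\Theta(\kappa\theta^2)$ and $\epsilon/\beta=\Theta(1)$. For small $\theta$ and $d\ge2$, we have $\epsilon/\beta\ge p_M^{1/4}\ge p_M^{(d-1)/4}$. Theorem 4.6 and the second regime of $\Psi_d$ in Section 2 give the lower bound $\Omega(d\ln(1/p_M)/p_M)$, as required. $\square$
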